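\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Crit}{\mathrm{Crit}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Random sections of the loss surface of DNNs are spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

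\begin{abstract}
The loss of a deep neural network (DNN) is often modelled as a spin glass, and its Hessian as a free sum of Wishart and Wigner matrices. Both models rest on independence assumptions that networks do not satisfy. We derive them, without these assumptions, for the restriction of the loss to a random $d$-dimensional sphere in parameter space, where $d$ is large but small compared with the width. We obtain the spectrum of the Hessian at every point, the growth rate of the mean number of critical points of given loss and index, and the minimal loss. The first two depend on the network only through three kernels: the covariance of the outputs, the Neural Tangent Kernel, and the kernel that gives the second moment of the residual part of the Hessian. Deep $\tanh$ networks have exponentially many local minima on the sphere with high probability. The spectral law fails once $d$ is comparable to the width.
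\end{abstract}

\section{Introduction}

There are two influential descriptions of the loss surface of a DNN. In the first, the loss resembles the energy of a spin glass. It has exponentially many critical points, their index increases with their loss \cite{dauphin,choro}, and the Hessian is a sum of freely independent Wishart and Wigner matrices \cite{pb}. The derivations use assumptions such as the independence of the paths through the network, and removing them was posed as an open problem in \cite{open}.

The second description is based on the Neural Tangent Kernel (NTK) \cite{ntk}. Jacot, Gabriel and Hongler \cite{jgh} split the Hessian into its Gauss--Newton part $I$ and its residual part $S$. They showed that at infinite width $I$ and $S$ are orthogonal rather than free, that $\Tr(S^2)$ is given by a kernel $\Upsilon$, and that $\Tr(S^k)\to0$ for $k\ge3$. No spin glass is visible in these results.

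We show that the second description turns into the first when the parameters are confined to a random subspace. Two observations about \cite{jgh} suggest this. First, a random compression turns the moments of a matrix into free cumulants. Orthogonality should then become freeness, and the vanishing of the higher moments of $S$ should become the semicircle law. Second, the output covariance $\Sigma$, the NTK $\Theta$ and the kernel $\Upsilon$ are the value and the first two derivatives of one function of an overlap. These are the three quantities from which the critical points of a spherical spin glass are counted.

\subsection{Contributions}

We take a fully connected network of any fixed depth and of width $n$, with deterministic data. We restrict its loss to a \emph{random section}: a $d$-dimensional sphere, with the radius of the standard initialization, in a random subspace. For $1\ll d\ll n$ we prove the following.
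\begin{itemize}
\item The spectrum of the Hessian is the free convolution of a Marchenko--Pastur law, given by $\Theta$, and a semicircle law, given by $\Upsilon$ (Theorem \ref{thm:hess}). For $\log n\ll d\ll n/\log n$ this holds at all points at once, hence throughout any training on the section. The condition $d\ll n$ is necessary (Proposition \ref{prop:sharp}).
\item For a fixed dataset, the mean number of critical points with given outputs and index has an explicit exponential rate (Theorem \ref{thm:crit}). In the mean-field scaling the total is $(\|S\|_F/|\nabla\Ls|)^{d}e^{o(d)}$ whenever this ratio, evaluated at initialization, exceeds one, and the index is an explicit increasing function of the loss (Corollary \ref{cor:index}).
\item Minima over arbitrary subsets of the section agree with those of a Gaussian spin glass (Theorem \ref{thm:min}). In the mean-field scaling the minimal loss is given by the Parisi formula, and $\tanh$ networks of large depth $L$ have at least $L^{d/5}$ local minima with high probability (Corollaries \ref{cor:parisi} and \ref{cor:many}).
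\end{itemize}
For odd nonlinearities, Theorems \ref{thm:hess} and \ref{thm:min} allow a number of datapoints proportional to $d$.

\subsection{Related works}

Critical points of Gaussian landscapes were counted in \cite{fyo,bd,aba}. These counts were applied to models of DNNs in \cite{choro,bkmn}, where the Gaussian form of the loss comes from the modelling assumptions. For generalized linear models on Gaussian data, see \cite{mbb}. Sums of squares of Gaussian fields are studied in \cite{urbani,ms}, and are compared numerically with networks in \cite{ms}. We know of no earlier computation of the growth rate of the number of saddle points for a deep nonlinear network itself.

Training in random subspaces was introduced in \cite{li}, and random sections at the radius of initialization were explored numerically in \cite{fs}. The dimension needed for such training has been studied through Gaussian widths and quadratic models of the loss \cite{larsen,cheng}. Our overlap kernel appears, as a function of time, in the analysis of Langevin dynamics in \cite{als}.

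The estimates of \cite{jgh} concern a typical initialization and its training trajectory, with widths growing one after the other. They do not suffice here, because the critical points of a section lie in regions of probability $e^{-\Theta(d)}$. We prove versions that fail with probability $e^{-cn}$. We combine them with three known techniques: the net argument for Hessians of \cite{subag}, the treatment of determinants in \cite{bbm}, and the Gaussian interpolation of \cite{chatterjee}.

\section{Setup}

We use the parametrization of \cite{ntk,jgh}, with depth $L\ge2$, hidden widths $n_1=\dots=n_{L-1}=n$ and one output. The nonlinearity $\sigma$ is $C^4$, and its derivatives of orders one to four are bounded. Let $\alpha^{(0)}=X\in\R^{n_0\times N}$ have the inputs $x_1,\dots,x_N$ as columns, and set
\[
h^{(\ell+1)}=\frac{1}{\sqrt{n_\ell}}W^{(\ell)}\alpha^{(\ell)}+\beta b^{(\ell)}\mathbf 1^T,\qquad \alpha^{(\ell+1)}=\sigma(h^{(\ell+1)}).
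\]
The weights and biases form a vector $\theta\in\R^P$, and the outputs $h^{(L)}$ form a vector $Y(\theta)\in\R^N$. We write $\D$ for Jacobians and $\Hs$ for Hessians, and put $T_r=\sum_ir_i\Hs Y_i$ for $r\in\R^N$. For a $C^2$ cost $C$, the Hessian of the loss $\Ls=C\circ Y$ is
\[
H=I+S,\qquad I=\D Y^T\,\Hs C\,\D Y,\qquad S=T_{\nabla C}.
\]
We write $\|\cdot\|$ for the operator norm and $\circ$ for the entrywise product of matrices. The empirical spectral measure of $M$ is $\mu_M$, and $\dist$ is the bounded Lipschitz distance between measures.

\subsection{Random sections}

\begin{defn}
Let $A$ be a $P\times(d+1)$ matrix with iid $\mathcal N(0,1)$ entries, and let $\Sd\subset\R^{d+1}$ be the unit sphere. The \emph{random section} of the loss is the function $u\mapsto\Ls(Au)$ on $\Sd$.
\end{defn}

Fix $u$ and let $B\in\R^{P\times d}$ be the restriction of $A$ to $u^\perp$ in an orthonormal basis. Then $\theta=Au$ is a standard initialization, and $B$ is a standard Gaussian matrix independent of it. The Riemannian gradient and Hessian of the section at $u$ are
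\begin{equation}\label{eq:riem}
B^T\nabla\Ls(\theta)\qquad\text{and}\qquad B^THB-(\theta\cdot\nabla\Ls(\theta))\,\Id .
\end{equation}

We let $d\to\infty$ and $d/n\to0$, with $L,\sigma,\beta$ fixed, in one of two settings.
\begin{itemize}
\item In the \emph{fixed setting}, which is that of \cite{jgh}, the inputs do not change.
\item In the \emph{proportional setting}, $N/d\to\rho\in(0,\infty)$ and $\|X^TX\|/n_0$ is bounded. Moreover $\sigma$ is odd, $\beta=0$, and $n\ge d^{1+c_0}$ for some $c_0>0$.
\end{itemize}

\subsection{The overlap kernel}

For $q\in[-1,1]$, define $N\times N$ matrices by
\begin{equation}\label{eq:overlap}
\Sigma^{(1)}_q=q\left(X^TX/n_0+\beta^2\mathbf 1\mathbf 1^T\right),\qquad
\Sigma^{(\ell+1)}_q=q\left(\E[\sigma(g)\sigma(g')^T]+\beta^2\mathbf 1\mathbf 1^T\right),
\end{equation}
where $g,g'\sim\mathcal N(0,\Sigma_1^{(\ell)})$ are jointly Gaussian with cross-covariance $\Sigma^{(\ell)}_q$. Let $\Sigma^{(\ell)},\Theta^{(\ell)},\Upsilon^{(\ell)}$ be the value, first derivative and second derivative of $\Sigma_q^{(\ell)}$ at $q=1$. Put $\dot\Sigma^{(\ell)}=\E[\dot\sigma(g)\dot\sigma(g)^T]$ and $\ddot\Sigma^{(\ell)}=\E[\ddot\sigma(g)\ddot\sigma(g)^T]$. Differentiating \eqref{eq:overlap} by Gaussian integration by parts gives
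\begin{equation}\label{eq:rec}
\begin{aligned}
\Theta^{(\ell+1)}&=\Sigma^{(\ell+1)}+\Theta^{(\ell)}\circ\dot\Sigma^{(\ell)},\\
\Upsilon^{(\ell+1)}&=(2\Theta^{(\ell)}+\Upsilon^{(\ell)})\circ\dot\Sigma^{(\ell)}+\Theta^{(\ell)}\circ\Theta^{(\ell)}\circ\ddot\Sigma^{(\ell)},
\end{aligned}
\end{equation}
with $\Theta^{(1)}=\Sigma^{(1)}$ and $\Upsilon^{(1)}=0$. These are the recursions for the NTK and for the kernel $\Upsilon$ of \cite{jgh}. We drop the superscript when $\ell=L$.

\subsection{The associated spin glass}

By the Hermite expansion and the Schur product theorem, $\Sigma_q=\sum_{p\ge1}q^p\,\Sigma_{[p]}$ with all $\Sigma_{[p]}\succeq0$. Hence there is a continuous centered Gaussian field $Z:\Sd\to\R^N$ with
\[
\E[Z(u)Z(u')^T]=\Sigma_{u\cdot u'}.
\]
Each projection $r\cdot Z$ is a mixed spherical spin glass with mixture $\xi(q)=r^T\Sigma_qr$. If $\sigma$ is odd and $\beta=0$, only interactions of order $p\ge L$ occur. If $\sigma$ is also linear, one gets the pure $L$-spin model proposed in \cite{choro}.

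\section{Main Theorems}

\subsection{The Hessian as a free sum}

For a symmetric $N\times N$ matrix $\Lambda$ and $r\in\R^N$, put
\[
M(u;\Lambda,r)=\frac1d\,B^T\D Y^T\Lambda\,\D Y\,B+\frac1{\sqrt d}\left(B^TT_rB-\Tr(T_r)\,\Id\right).
\]
By \eqref{eq:riem}, the Hessian of the section is $M(u;d\,\Hs C,\sqrt d\,\nabla C)$ plus the scalar $\Tr S-\theta\cdot\nabla\Ls$. Let $\nu_{\Lambda,r}$ be the probability measure with $R$-transform
\[
R(z)=\frac1d\Tr\left[\Lambda\Theta(\Id-z\Lambda\Theta)^{-1}\right]+(r^T\Upsilon r)\,z .
\]
It is the free convolution of a generalized Marchenko--Pastur law with the semicircle law of variance $r^T\Upsilon r$.

\begin{thm}\label{thm:hess}
In either setting, fix $K_0,\delta>0$. There is $c>0$ such that, for large $d$ and for each $u\in\Sd$, diagonal $\Lambda$ with $\|\Lambda\|\le K_0$ and $|r|\le K_0$,
\[
\dist\left(\mu_{M(u;\Lambda,r)},\nu_{\Lambda,r}\right)\le\delta
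\]
with probability at least $1-e^{-cn}-e^{-cd^2}$. If $\log n=o(d)$ and $d\log n=o(n)$, then with probability tending to one this holds for all such $u,\Lambda,r$ simultaneously.
\end{thm}
\begin{proof}
By Proposition \ref{prop:S}, $\theta=Au$ is $\eps$-good, in the sense defined there, with probability at least $1-e^{-cn}$. Given such a $\theta$, Proposition \ref{prop:free} gives the bound with probability at least $1-e^{-cd^2}$. The union bound is carried out in Appendix \ref{app:free}.
\end{proof}

For example, take the MSE $C(Y)=\frac1{2N}|Y-Y^*|^2$ in the proportional setting, with orthogonal inputs of norm $\sqrt{n_0}$. Then $\Theta=\vartheta\,\Id$ and $\Upsilon=\upsilon\,\Id$ for two constants $\vartheta,\upsilon$. Up to the scalar shift, the limiting spectrum at a point of loss $\Ls$ has
\[
R(z)=\frac{\vartheta}{1-z\vartheta/\rho}+\frac{2\upsilon\Ls}{\rho}\,z .
\]
This is the law postulated in \cite{pb} for one hidden layer. It holds at any depth, with constants given by \eqref{eq:rec}. It does not extend to larger sections:

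\begin{prop}\label{prop:sharp}
Fix the inputs and a vector $r$ with $r^T\Upsilon r>0$. If $n\to\infty$ and $\liminf d/n>0$, there is $\delta>0$ such that, for fixed $u$, $\dist(\mu_{M(u;0,r)},\nu_{0,r})\ge\delta$ with probability tending to one.
\end{prop}

\subsection{The number of critical points}

Consider the fixed setting. The outputs on the section reach size $\sqrt d$, so we put $y=Y/\sqrt d$. We assume that, up to an increasing affine change of its values,
\begin{equation}\label{eq:cost}
\Ls=C_d(y),\qquad\text{where } C_d\to C_*\text{ in $C^2$ on compact sets.}
\end{equation}
This covers the usual losses $C(Y/\gamma)$.
\begin{itemize}
\item If $\gamma/\sqrt d\to\infty$, then $C_d(y)=\frac{\gamma}{\sqrt d}\big(C(\sqrt d\,y/\gamma)-C(0)\big)$ and $C_*(y)=\nabla C(0)\cdot y$. We call this the \emph{mean-field scaling}, since it contains $\gamma=\sqrt n$.
\item If $\gamma=\sqrt d$, then $C_*=C$.
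\item If $\gamma=1$ and $C$ is the MSE, then $C_*(y)=|y|^2/2$.
\end{itemize}
We also assume that
\begin{equation}\label{eq:Gamma}
\Gamma=\begin{pmatrix}\Sigma&\Theta\\ \Theta&\Theta+\Upsilon\end{pmatrix}\succ0 .
\end{equation}
This holds if $\sigma$ is not affine and the inputs are pairwise non-parallel with a common non-zero norm (Lemma \ref{lem:pd}).

Call $\theta$ \emph{regular} if $\|W^{(\ell)}\|,\|h^{(\ell)}\|_F\le K_1\sqrt n$ for $1\le\ell<L$ and $\frac1n\alpha^{(L-1)T}\alpha^{(L-1)}+\beta^2\mathbf 1\mathbf 1^T\succeq\Sigma/2$. For a large constant $K_1$, the whole section is regular with probability at least $1-e^{-cn}$ (Lemma \ref{lem:unif}). The \emph{index} of a critical point is the fraction of negative eigenvalues of its Hessian. Let $\Crit(U,J)$ be the number of regular critical points of the section with $y\in U$ and index in $J$.

Let $F$ be the distribution function of the semicircle law on $[-2,2]$, and let $\Omega(t)=\int\log|x-t|\,dF(x)$. For $y\in\R^N$ and $t\in\R$, with $r=\nabla C_*(y)$, define
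\[
\mathcal S(y,t)=\frac12+\frac12\log\frac{r^T\Upsilon r}{r^T\Theta r}+\Omega(t)-\frac12y^T\Sigma^{-1}y-\frac{\big(t\sqrt{r^T\Upsilon r}-r^T\Theta\Sigma^{-1}y\big)^2}{2\,r^T(\Theta+\Upsilon-\Theta\Sigma^{-1}\Theta)\,r}.
\]

\begin{thm}\label{thm:crit}
In the fixed setting, assume \eqref{eq:cost} and \eqref{eq:Gamma}. Let $U\subset\R^N$ be non-empty, open and bounded, with $\nabla C_*\ne0$ on its closure. Let $J\subset[0,1]$ be a closed interval of positive length. Then
\[
\frac1d\log\E\,\Crit(U,J)\longrightarrow\sup\{\mathcal S(y,t):y\in U,\ F(t)\in J\}.
\]
\end{thm}
The proof is in Appendix \ref{app:crit}. In the mean-field scaling we recover the formulas of \cite{aba}, with the mixture determined by the network and the data.

\begin{cor}\label{cor:index}
In the mean-field scaling, assume \eqref{eq:Gamma} and $r=\nabla C(0)\ne0$. Put $\xi_0=r^T\Sigma r$, $\xi_1=r^T\Theta r$ and $\xi_2=r^T\Upsilon r$.
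\begin{itemize}
\item If $\xi_2>\xi_1$ and $0\in U$, then $\E\,\Crit(U,[0,1])=(\xi_2/\xi_1)^{d/2}e^{o(d)}$.
\item On the loss level $r\cdot y=\mathcal E$, the rate $\mathcal S$ is maximal at the single index
\[
F(2\mathcal E/\mathcal E_\infty),\qquad\text{where }\ \mathcal E_\infty=\frac{\xi_0\xi_2-\xi_0\xi_1+\xi_1^2}{\xi_1\sqrt{\xi_2}}.
\]
\end{itemize}
\end{cor}
\begin{proof}
The last two terms of $\mathcal S$ are the exponent of a Gaussian density in $(y,t\sqrt{\xi_2})$, so maximizing over some variables amounts to taking a marginal. Maximizing over $y$ leaves $-t^2\xi_2/(2\xi_1+2\xi_2)$. Since $\Omega(t)\le t^2/4-1/2$, with equality on $[-2,2]$, the first claim follows.

Maximizing under $r\cdot y=\mathcal E$ leaves $\Omega(t)-(t\sqrt{\xi_2}-\xi_1\mathcal E/\xi_0)^2/(2v)$ plus a constant, where $v=\xi_1+\xi_2-\xi_1^2/\xi_0\le\xi_2$. This is strictly concave, because $\Omega$ is $C^1$ and $\Omega''\le1/2$. On $[-2,2]$ its derivative is a negative multiple of $t-2\mathcal E/\mathcal E_\infty$.
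\end{proof}

The ratio $\xi_2/\xi_1$ is the limit of $\Tr(S^2)/|\nabla\Ls|^2$ at initialization, so the second moment computed in \cite{jgh} counts saddle points. The dominant index is zero below the level $-\mathcal E_\infty$ and grows like $(\mathcal E+\mathcal E_\infty)^{3/2}$ just above it. An increasing relation of this kind was observed in \cite{dauphin}.

\begin{rem}
At a regular point $\D Y\D Y^T\succeq\Sigma/2$. None of the points counted in Theorem \ref{thm:crit} is therefore critical in $\R^P$. This is why the theorem is compatible with the convergence guarantees obtained from the NTK.
\end{rem}

\subsection{Minima}

\begin{thm}\label{thm:min}
In either setting, fix $k\ge1$ and $\delta>0$. There is $c>0$ such that, for large $d$, each non-empty closed $\mathcal Q\subset(\Sd)^k$ and each $1$-Lipschitz $\Phi:\R^{kN}\to\R$,
\[
\left|\min_{\mathcal Q}\Phi\Big(\frac{Y(Au_1)}{\sqrt d},\dots,\frac{Y(Au_k)}{\sqrt d}\Big)-\E\min_{\mathcal Q}\Phi\Big(\frac{Z(u_1)}{\sqrt d},\dots,\frac{Z(u_k)}{\sqrt d}\Big)\right|\le\delta
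\]
with probability at least $1-e^{-cd}$.
\end{thm}

Taking $\Phi(y)=|y-Y^*/\sqrt d|$ gives the minimal MSE. In the proportional setting with orthogonal inputs of equal norm, the $Z_i$ are iid spin glasses. Fitting iid Gaussian labels on the section then has the same asymptotic optimal error as the system of random equations studied in \cite{urbani,ms}.

\begin{cor}\label{cor:parisi}
In the fixed setting and the mean-field scaling, let $r=\nabla C(0)$ and $\xi(q)=r^T\Sigma_qr$, with $\xi(1)>0$. Then, in probability,
\[
\frac{\gamma}{\sqrt d}\Big(C(0)-\min_{u\in\Sd}C\big(Y(Au)/\gamma\big)\Big)\longrightarrow\frac12\inf_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)dq\Big\},
\]
where $\varphi$ ranges over positive, non-increasing, concave functions on $[0,1]$.
\end{cor}

The case $k=2$ controls barriers, and yields a count that holds with high probability.

\begin{cor}\label{cor:many}
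In the fixed setting and the mean-field scaling, let $\sigma=\tanh$ and $\beta=0$. Suppose that the inputs have a common norm and that $X\nabla C(0)\ne0$. For every sufficiently large depth $L$, the section has at least $L^{d/5}$ local minima with probability tending to one.
\end{cor}

These three results are proved in Appendix \ref{app:min}.

\section{Conclusion}

On random sections of dimension much smaller than the width, the loss of a DNN has the Hessian spectrum, the saddle points and the minima of a spin glass. The mixture of this spin glass is computed from the architecture and the data, and its first two derivatives are the kernels that govern the Hessian in \cite{jgh}. This answers the question of \cite{open} on sections, and shows that the orthogonality of \cite{jgh} and the freeness of \cite{pb} describe the same matrices before and after compression.

We make no claim that the unrestricted loss is a spin glass: the semicircle law already fails when $d$ is proportional to $n$. Counting critical points in that range, or with a growing dataset, remains open.

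\appendix

\section{Proofs}

Constants $K$ may change from line to line. They do not depend on $n$, $d$ or the tolerances $\eps,\delta,\eta$. Constants $c>0$ in exponents may depend on the tolerances. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$. In both settings $N\le Kd=o(n)$.

We use Gaussian concentration and the inequalities of Poincar\'e, Bernstein, Dudley and Sudakov--Fernique in their standard forms (see e.g.\ \cite{versh}). The norm of a symmetric $k\times k$ matrix is at most twice the largest absolute value of its quadratic form on a fixed net of $9^k$ unit vectors. So for $k=o(n)$, a bound that holds w.o.p.\ for each unit vector holds w.o.p.\ in operator norm.

If $\mathcal X$ is a centered Gaussian field on $\Sd$ with $\E(\mathcal X(u)-\mathcal X(u'))^2\le\lambda^2|u-u'|^2$, Dudley's inequality gives, for $s\le1$ and a universal $K$,
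\begin{equation}\label{eq:dudley}
\E\sup_{|u-u'|\le s}|\mathcal X(u)-\mathcal X(u')|\le K\lambda s\sqrt{d\log(K/s)}.
\end{equation}

\section{Preliminaries}

Write $h^{(\ell)}(u)$ and $\alpha^{(\ell)}(u)$ for the values at $\theta=Au$. Given the lower layers of $A$, the rows of $h^{(\ell+1)}(\cdot)$ are iid centered Gaussian fields with covariance
\[
\hat\Sigma^{(\ell+1)}(u,u')=(u\cdot u')\Big(\frac1{n_\ell}\alpha^{(\ell)}(u)^T\alpha^{(\ell)}(u')+\beta^2\mathbf 1\mathbf 1^T\Big).
\]

\begin{lem}\label{lem:point}
The matrices $\Sigma_q^{(\ell)},\Theta^{(\ell)},\Upsilon^{(\ell)}$ have norm at most $K$. For fixed $u,u'$ and $0<\eps<1$,
\[
\mathbb P\big(\|\hat\Sigma^{(\ell)}(u,u')-\Sigma^{(\ell)}_{u\cdot u'}\|>\eps\big)\le K^N\exp(-\eps^Kn/K).
\]
\end{lem}
\begin{proof}
Let $\hat G_\ell$ be the $2N\times2N$ conditional covariance of a row of $(h^{(\ell)}(u),h^{(\ell)}(u'))$. Let $G_\ell$ be the corresponding matrix built from \eqref{eq:overlap}. Then $\hat G_1=G_1$. Suppose that $\|G_\ell\|\le K$ and $\|\hat G_\ell-G_\ell\|\le\eta^2\le1$, so that $\|\hat G_\ell^{1/2}-G_\ell^{1/2}\|\le\eta$.

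Put $h=\hat G_\ell^{1/2}z$ and $g=G_\ell^{1/2}z$ with $z$ standard Gaussian, and fix a unit vector $r\in\R^{2N}$. Then
\begin{equation}\label{eq:couple}
\E|r\circ(h-g)|^2\le\eta^2 .
\end{equation}
The variables $r\cdot\sigma(h)$ and $r\cdot\sigma(g)$ are $K$-Lipschitz in $z$. Their means vanish in the proportional setting. In the fixed setting they are bounded and differ by at most $K\eta$. Both variables are thus $K$-sub-Gaussian, and in particular $\|G_{\ell+1}\|\le K$.

The gradient of their difference has norm at most $K\eta+K|r\circ(h-g)|$. By Poincar\'e's inequality and \eqref{eq:couple}, their second moments differ by at most $K\eta$. Bernstein's inequality over the $n$ rows and a net in $r$ give $\|\hat G_{\ell+1}-G_{\ell+1}\|\le K\eta$, except with probability $K^Ne^{-\eta^2n/K}$. Iterating over the layers proves the tail bound.

The bounds on $\Theta^{(\ell)}$ and $\Upsilon^{(\ell)}$ follow from \eqref{eq:rec}, since $\|M\circ M'\|\le\|M\|\max_iM'_{ii}$ when $M'\succeq0$.
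\end{proof}

\begin{lem}\label{lem:unif}
W.o.p., for all $u,u'\in\Sd$, $1\le\ell<L$ and all columns $i$,
\begin{equation}\label{eq:lip}
\|W^{(\ell)}(u)\|\le K\sqrt n,\quad|h_{\cdot i}^{(\ell)}(u)|\le K\sqrt n,\quad|h^{(\ell)}_{\cdot i}(u)-h^{(\ell)}_{\cdot i}(u')|\le K\sqrt n\,|u-u'|.
\end{equation}
Moreover $\sup_{u,u'}\|\hat\Sigma^{(L)}(u,u')-\Sigma_{u\cdot u'}\|\le\eps$, except with probability
\[
e^{-n/K}+\exp\big(Kd\log(KN/\eps)-\eps^Kn/K\big).
\]
\end{lem}
\begin{proof}
The maps $u\mapsto W^{(\ell)}(u)$, $b^{(\ell)}(u)$ and $h_{\cdot i}^{(1)}(u)$ are linear with iid Gaussian coefficients of bounded variance. By a net over at most three spheres of dimension at most $n$, they have norm at most $K\sqrt n$, except with probability $e^{-n/K}$. Induction on $\ell$ gives \eqref{eq:lip}. Both kernels are then $KN$-Lipschitz in operator norm. Apply Lemma \ref{lem:point} to all pairs in a net of mesh $\eps/(KN)$.
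\end{proof}

\section{The Matrix $S$}

Here $\theta$ is a single standard initialization. Let $w\in\R^n$ be the weights of the last layer, and let $Q_r$ consist of the $n$ rows of $T_r$ indexed by $w$. Put $\hat\Theta=\D Y\D Y^T$ and $\hat\Upsilon_{ij}=\langle\Hs Y_i,\Hs Y_j\rangle$, so that $\|T_r\|_F^2=r^T\hat\Upsilon r$.

Let $\N=\theta\cdot\nabla-\Delta$. The chain rule gives $\N h^{(1)}=h^{(1)}$ and
\begin{equation}\label{eq:number}
\N h^{(\ell+1)}=h^{(\ell+1)}+\frac1{\sqrt n}W^{(\ell)}\N\alpha^{(\ell)},\qquad \N\sigma(h)=\dot\sigma(h)\N h-\ddot\sigma(h)|\nabla h|^2 .
\end{equation}
So $(Y,\N Y)$ is a centered Gaussian vector given the hidden layers. Let $\hat\Gamma$ be its conditional covariance.

\begin{prop}\label{prop:S}
For each $\eps>0$ there is $R$ such that w.o.p., for all $|r|\le1$:
\begin{enumerate}
\item[(a)] $T_r=T'+T''$ with $\|T'\|\le R/\sqrt n$ and $\|T''\|_F\le\eps$;
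\item[(b)] $\|\hat\Theta-\Theta\|\le\eps$, $\|\hat\Upsilon-\Upsilon\|\le\eps$, $\|Q_r\|\le K/\sqrt n$ and $\big|\|Q_r\|_F^2-r^T(\Theta-\Sigma)r\big|\le\eps$;
\item[(c)] in the fixed setting, $\|\hat\Gamma-\Gamma\|\le\eps$.
\end{enumerate}
We call such a $\theta$ \emph{$\eps$-good}.
\end{prop}
\begin{proof}
\emph{Deterministic bounds.} By Lemmas \ref{lem:point} and \ref{lem:unif} we may assume $\|W^{(\ell)}\|,\|\alpha^{(\ell)}\|\le K\sqrt n$ for $1\le \ell<L$. Let $v\in\R^P$ have weight components $V^{(\ell)}$ and bias components $v^{(\ell)}$. Then
\[
\partial_vh^{(\ell+1)}=\frac{V^{(\ell)}\alpha^{(\ell)}+W^{(\ell)}\partial_v\alpha^{(\ell)}}{\sqrt{n_\ell}}+\beta v^{(\ell)}\mathbf 1^T,
\]
so $\|\partial_vh^{(\ell)}\|_F\le K|v|$ by induction, and likewise for $\alpha^{(\ell)}$.

For a constant matrix $U=U^{(\ell)}$, define backwards $\tilde U^{(k)}=W^{(k)T}U^{(k+1)}/\sqrt n$ and $U^{(k)}=\dot\sigma(h^{(k)})\circ\tilde U^{(k)}$. These have Frobenius norm at most $K\|U\|_F$, and
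\begin{equation}\label{eq:second}
\partial_v^2\langle U,h^{(\ell)}\rangle=\sum_{k=1}^{\ell-1}\Big[\frac2{\sqrt n}\big\langle U^{(k+1)},V^{(k)}\partial_v\alpha^{(k)}\big\rangle+\big\langle\tilde U^{(k)}\circ\ddot\sigma(h^{(k)}),\partial_vh^{(k)}\circ\partial_vh^{(k)}\big\rangle\Big].
\end{equation}
The map $G\mapsto U^{(k+1)}G^T/\sqrt n$ on $\R^{n\times N}$ has norm $\|U^{(k+1)}\|/\sqrt n$ and Frobenius norm $\|U^{(k+1)}\|_F$. Hence the first quadratic form in the bracket has norm at most $K\|U\|_F/\sqrt n$ and Frobenius norm at most $K\|U\|_F$. The second is a diagonal form composed with a bounded map. Its norm is at most $K\max_{m,i}|\tilde U^{(k)}_{mi}|$ and its Frobenius norm at most $K\|\tilde U^{(k)}\|_F$. The same computation started from $\tilde U^{(\ell)}=U$ gives
\begin{equation}\label{eq:gram}
|\nabla\langle U,\alpha^{(\ell)}\rangle|+\|\Hs\langle U,\alpha^{(\ell)}\rangle\|_F\le K\|U\|_F .
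\end{equation}

\emph{Proof of (a).} Take $\ell=L$ and $U=r^T$ in \eqref{eq:second}. The $i$-th column of $\tilde U^{(k)}$ is $r_iG_{ki}w/\sqrt n$, where $G_{ki}$ depends only on the hidden layers and $\|G_{ki}\|\le K$. The distance from $G_{ki}w$ to the cube $[-R,R]^n$ is $K$-Lipschitz in $w$, and its mean is at most $\eps\sqrt n/2$ for large $R$. W.o.p.\ it is at most $\eps\sqrt n$ for all $k,i$. Then, for all $|r|\le1$, $\tilde U^{(k)}$ is the sum of a matrix with entries bounded by $R/\sqrt n$ and a matrix of Frobenius norm at most $\eps$. This gives (a) after adjusting $R$ and $\eps$.

\emph{Proof of (b).} We use induction on $L$. For $L=1$ we have $\hat\Theta=\Theta$ and $T_r=0$. Each row $h_m\in\R^N$ of $h^{(L-1)}$ is the output of a network of depth $L-1$. By a union bound, (a) and the induction hypothesis hold w.o.p.\ for all $m$, with matrices $\hat\Theta_m,\hat\Upsilon_m$.

Fix a unit vector $r$ and put $a_m=r\cdot\sigma(h_m)$. The rows of $Q_r$ are $\nabla a_m/\sqrt n$, and
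\[
r^T\hat\Theta r=r^T\hat\Sigma^{(L)}r+\frac1n\Big|\sum_mw_m\nabla a_m\Big|^2,\qquad
r^T\hat\Upsilon r=2\|Q_r\|_F^2+\frac1n\Big\|\sum_mw_m\Hs a_m\Big\|_F^2 .
\]
By \eqref{eq:gram} with $U$ of rank one, the Gram matrices of $(\nabla a_m)_m$ and $(\Hs a_m)_m$ have norm at most $K$. In particular $\|Q_r\|\le K/\sqrt n$. By Bernstein's inequality, the two quadratic forms in $w$ are w.o.p.\ within $\eps$ of their means, which are $\|Q_r\|_F^2=\frac1n\sum_m|\nabla a_m|^2$ and $\frac1n\sum_m\|\Hs a_m\|_F^2$.

Let $s_m=r\circ\dot\sigma(h_m)$ and $t_m=r\circ\ddot\sigma(h_m)$. Then $|\nabla a_m|^2=s_m^T\hat\Theta_ms_m$ and
\[
\Hs a_m=\sum_is_{mi}\Hs h_{mi}+\D h_m^T\,\mathrm{diag}(t_m)\,\D h_m .
\]
The second term has rank at most $N$ and Frobenius norm at most $K$. By (a) for $h_m$, its inner product with the first term is at most $K(R\sqrt{N/n}+\eps)$ in absolute value. Hence, up to errors $K\eps$,
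\[
|\nabla a_m|^2=s_m^T\Theta^{(L-1)}s_m,\qquad
\|\Hs a_m\|_F^2=s_m^T\Upsilon^{(L-1)}s_m+t_m^T(\Theta^{(L-1)}\circ\Theta^{(L-1)})t_m .
\]
Given the lower layers, the right-hand sides are bounded and iid in $m$, so their averages are w.o.p.\ within $\eps$ of their conditional means. By Lemma \ref{lem:point} and \eqref{eq:couple}, we may compute these means with $h_m\sim\mathcal N(0,\Sigma^{(L-1)})$, at a further cost $\eps$. The result is the recursion \eqref{eq:rec}. A net in $r$ gives (b).

\emph{Proof of (c).} We again use induction, the case $L=1$ being exact. By \eqref{eq:number},
\[
\hat\Gamma=\frac1n\sum_m\phi_m\phi_m^T+\beta^2\mathbf 1\mathbf 1^T,\qquad\phi_m=\big(\sigma(h_m),\ \sigma(h_m)+\N\sigma(h_m)\big)\in\R^{2N}.
\]
By (b), replacing $|\nabla h_{mi}|^2$ by $\Theta_{ii}^{(L-1)}$ changes $\phi_m$ by at most $K\eps$. After this replacement, $\phi_m$ is a fixed continuous function, of linear growth, of $(h_m,\N h_m)$. These pairs are conditionally iid Gaussian, with covariance close to $\Gamma^{(L-1)}$ by induction. By Bernstein's inequality, $\hat\Gamma$ is w.o.p.\ close to its expectation computed with a pair $(g,\tilde g)\sim\mathcal N(0,\Gamma^{(L-1)})$.

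It remains to identify this expectation. With all kernels taken at depth $L-1$, put $\psi_i=\dot\sigma(g_i)\tilde g_i-\ddot\sigma(g_i)\Theta_{ii}$. Integration by parts in $\tilde g_i$ gives
\[
\E[\psi_if(g_j,\tilde g_j)]=\E\big[\dot\sigma(g_i)\big(\Theta_{ij}\partial_1f+(\Theta+\Upsilon)_{ij}\partial_2f\big)\big].
\]
Thus $\E[\psi_i\sigma(g_j)]=\Theta_{ij}\dot\Sigma_{ij}$. A second integration by parts gives $\E[\psi_i\psi_j]=\Theta_{ij}^2\ddot\Sigma_{ij}+(\Theta+\Upsilon)_{ij}\dot\Sigma_{ij}$. By \eqref{eq:rec}, the expectation is $\Gamma^{(L)}$.
\end{proof}

\section{Freeness of $I$ and $S$}\label{app:free}

\begin{lem}\label{lem:compress}
Let $H_0$ be deterministic and symmetric, with $\|H_0\|\le K/d$ and $\|H_0\|_F\le K/\sqrt d$. Let $\nu$ be the centered law with free cumulants $\kappa_k=d^{k-1}\Tr(H_0^k)$ for $k\ge2$, and let $M=B^TH_0B-\Tr(H_0)\Id$. For each $\delta>0$ and large $d$, $\dist(\mu_M,\nu)\le\delta$ with probability at least $1-e^{-cd^2}$, uniformly in $H_0$.
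\end{lem}
\begin{proof}
The law $\nu$ is a centered compound free Poisson law \cite{ns}. Since $|\kappa_k|\le K^k$, it is supported in $[-4K,4K]$.

Diagonalize $H_0$ and expand $\frac1d\E\Tr M^k$ by Wick's formula. The centering removes the pairings that join the two entries of $B$ in one factor $M$. Any other pairing splits the column indices into $a$ classes and the row indices into $b$ classes, of sizes $k_1,\dots,k_b\ge2$. It contributes
\[
d^{a-1}\prod_j\Tr(H_0^{k_j})=d^{a+b-k-1}\prod_j\kappa_{k_j}.
\]
The classes are the vertices of a connected graph with $k$ edges, so $a+b\le k+1$, with equality exactly for trees. As in the moment proof of the Marchenko--Pastur law, the row classes put these tree pairings in bijection with the non-crossing partitions of $\{1,\dots,k\}$ without singletons. So $\frac1d\E\Tr M^k$ is the $k$-th moment of $\nu$ up to $O_k(1/d)$, and $\dist(\E\mu_M,\nu)\to0$ uniformly.

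The convex set $\{\|H_0B\|_F\le2K\}$ has probability at least $1-e^{-d^2/2}$. On it, $B\mapsto\int f\,d\mu_M$ is $4K/d$-Lipschitz for every $1$-Lipschitz $f$, since its gradient is $\frac2dH_0Bf'(M)$. Gaussian concentration for a Lipschitz extension, applied to finitely many bounded $f$, concludes the proof.
\end{proof}

\begin{prop}\label{prop:free}
For $K_0,\delta>0$ there is $\eps>0$ with the following property for large $d$. If $\theta$ is $\eps$-good, $\Lambda$ is symmetric and $\|\Lambda\|,|r|\le K_0$, then $\dist(\mu_{M(u;\Lambda,r)},\nu_{\Lambda,r})\le\delta$ with probability at least $1-e^{-cd^2}$ over $B$.
\end{prop}
\begin{proof}
Split $T_r=T^0+T^1$ spectrally, with $T^0$ carrying the eigenvalues of modulus at most $\sqrt{\eps/d}$. Since $R/\sqrt n=o(d^{-1/2})$, Weyl's inequality and Proposition \ref{prop:S}(a) give $\|T^1\|_F\le K\eps$. Hence $T^1$ has rank at most $K\eps d$, and $|\Tr T^1|\le K\eps^{3/2}\sqrt d$. Deleting $T^1$ therefore moves $\mu_M$ by at most $K\eps$.

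Apply Lemma \ref{lem:compress} to $H_0=(I_0+S_0)/d$, where $I_0=\D Y^T\Lambda\D Y$ and $S_0=\sqrt d\,T^0$. The matrix $I_0$ has norm at most $K$ and rank at most $Kd$, while $\|S_0\|\le\sqrt\eps$. So the mixed words in $\kappa_k=\frac1d\Tr(I_0+S_0)^k$ contribute $O_k(\sqrt\eps)$. So does $\frac1d\Tr S_0^k$ for $k\ge3$, because $\frac1d\Tr S_0^2=r^T\Upsilon r+O(\eps)$ is bounded. Thus
\[
\kappa_k=\frac1d\Tr(\Lambda\Theta)^k+\mathbf 1_{k=2}\,r^T\Upsilon r+O_k(\sqrt\eps).
\]
Adding back $\frac1d\Tr I_0$ gives the same formula for $k=1$. These are the free cumulants of $\nu_{\Lambda,r}$, up to the error term. All the laws involved are supported in a fixed interval, so the claim follows for small $\eps$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:hess}]
Replace $B$ by $A$ in the definition of $M$. By interlacing, this moves $\mu_M$ by $O(1/d)$. W.o.p.\ all coefficients of the linear maps $h^{(1)}(u)$, $W^{(\ell)}(u)$ and $b^{(\ell)}(u)$, $\ell\ge1$, are at most $n$ in modulus. By the chain rule, the new matrix is then $n^K$-Lipschitz in $(u,\Lambda,r)$. The law $\nu_{\Lambda,r}$ is equicontinuous in $(\Lambda,r)$. So it suffices to treat a net of $e^{Kd\log n}$ triples, and $d\log n=o(\min(n,d^2))$.
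\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
By \eqref{eq:second}, $T_r$ has rank at most $Kn\le\kappa d$ for a fixed integer $\kappa$. W.o.p.\ $\|T_r\|_F\le K$, a statement that does not involve $d$. Condition on such a $\theta$. Then
\[
M=\frac1d\sum_{k\le\kappa d}\tau_kb_kb_k^T-a\,\Id,
\]
with iid standard Gaussian $b_k\in\R^d$, $\sum_k\tau_k^2\le Kd$ and $|a|\le K$. Along a subsequence, $a$ converges and the empirical law of the $\tau_k$ converges weakly to some $\pi$. By the Marchenko--Pastur theorem for real weights \cite{sb}, $\mu_M$ then converges to a deterministic law whose Cauchy transform $G$ satisfies
\[
z+a=\frac1G+\kappa\int\frac{\tau}{1-\tau G}\,d\pi(\tau).
\]
The set of all such limit points is closed, so it suffices to show that it does not contain $\nu_{0,r}$. The latter satisfies $z=1/G+(r^T\Upsilon r)G$. If both equations held, analytic continuation would give $\kappa\int\frac{\tau}{1-\tau G}d\pi=a+(r^T\Upsilon r)G$ on the lower half-plane. At $G=-is$ the left side has modulus at most $\kappa/s$. Letting $s\to\infty$ gives a contradiction.
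\end{proof}

\section{Critical Points}\label{app:crit}

\begin{lem}\label{lem:pd}
Condition \eqref{eq:Gamma} implies $\Upsilon\succeq\Theta-\Sigma\succ0$. It holds if $\sigma$ is not affine and the inputs are pairwise non-parallel with a common non-zero norm.
\end{lem}
\begin{proof}
The quadratic form of $\Gamma$ at $(a,b)$ is $\sum_p(a+pb)^T\Sigma_{[p]}(a+pb)$. Taking $(a,b)=(-r,r)$ shows that $\Sigma_{[p]}r\neq0$ for some $p\ge2$, which gives the first claim. For the second, it suffices that two of the $\Sigma_{[p]}$ be positive definite.

The expectation in \eqref{eq:overlap} is $\sum_ka_{\ell k}(\Sigma_q^{(\ell)})^{\circ k}$ with $a_{\ell k}\ge0$. Infinitely many $a_{\ell k}$ are non-zero, because $\sigma$ is not a polynomial. For large $k$, $(\Sigma^{(1)})^{\circ k}$ is strictly diagonally dominant, so infinitely many $\Sigma^{(2)}_{[p]}$ are positive definite. This passes to deeper layers, since $\Sigma^{(\ell+1)}_{[kp+1]}\succeq a_{\ell k}(\Sigma^{(\ell)}_{[p]})^{\circ k}$.
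\end{proof}

From now on $\Ls=C_d(y)$, $\theta$ is regular and $y\in U$. Put
\[
r=\nabla C_d(y),\quad y'=\N Y/\sqrt d,\quad m=r\cdot y',\quad\upsilon=r^T\Upsilon r,\quad M=M(u;\Hs C_d(y),r).
\]
By \eqref{eq:riem}, the Hessian of the section is $M-m$. Also $|\nabla\Ls|^2=r^T\hat\Theta r/d$. Regularity and the deterministic bounds in the proof of Proposition \ref{prop:S} give $K^{-1}\le r^T\hat\Theta r\le K$ and $\|H\|_F\le K/\sqrt d$.

Let $\E'$ denote expectation over $B$ conditioned on $B^T\nabla\Ls=0$. This conditioning replaces $B$ by $\Pi B$, where $\Pi$ projects onto $\nabla\Ls^\perp$. It changes $M$ by a matrix of rank at most two. So, for good $\theta$, Proposition \ref{prop:free} still shows that $\mu_M$ is close to the semicircle law $\mathrm{sc}_\upsilon$ of variance $\upsilon$, except with probability $e^{-cd^2}$.

\begin{lem}\label{lem:det}
We have $\E'\det(M-m)^2\le(K+K|m|)^{2d}$. For $\delta,m_0>0$ there is $\eps>0$ such that, if $\theta$ is $\eps$-good, $|m|\le m_0$ and $d$ is large,
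\[
\Big|\frac1d\log\E'|\det(M-m)|-\frac12\log\upsilon-\Omega(m/\sqrt\upsilon)\Big|\le\delta .
\]
\end{lem}
\begin{proof}
\emph{Second moment.} Let $H'=\Pi H\Pi$. Under $\E'$, $M$ has the law of $B^TH'B-\Tr(H')\Id$ plus a scalar $O(d^{-1/2})$, with $B$ standard Gaussian. The Maurey--Pisier inequality \cite{pisier} states that $\|f(B)-\E f\|_{L^p}\le\frac\pi2\|\D f(B)[B']\|_{L^p}$ for vector-valued $f$ and an independent copy $B'$. For any fixed matrix $G$, Gaussian concentration shows that $\|GB\|_F$ has $L^{2d}$ norm at most $K\sqrt d\,\|G\|_F$. Applying this twice to $B'^TH'B$ gives
\begin{equation}\label{eq:frob}
\E'\|M\|_F^{2d}\le(K\sqrt d)^{2d}.
\end{equation}
The first claim follows from $|\det(M-m)|\le(\|M\|_F/\sqrt d+|m|)^d$.

\emph{Upper bound.} Let $\log_\eta x=\frac12\log(x^2+\eta^2)$. Then $\int_\R(\log_\eta x-\log|x|)\,dx=\pi\eta$, so
\[
\int\log_\eta(x-m)\,d\,\mathrm{sc}_\upsilon=\tfrac12\log\upsilon+\Omega(m/\sqrt\upsilon)+O(\eta).
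\]
Fix a small $\eta$, then a large $K'$, then a small $\delta'$. On the event $\{\|M\|_F\le K'\sqrt d,\ \dist(\mu_M,\mathrm{sc}_\upsilon)\le\delta'\}$, the integrals of $\log_\eta(x-m)$ against $\mu_M$ and $\mathrm{sc}_\upsilon$ differ by at most $\eta$. By \eqref{eq:frob}, for small $\eps$ the complement has probability at most $(K/K')^{2d}+e^{-cd^2}$. By Cauchy--Schwarz its contribution is negligible when $K'$ is large.

\emph{Lower bound.} We first find a GOE summand in $M$. Let $\mathcal W\subset\R^P$ be the space of changes of $w$ that are orthogonal to the $N$ columns of $\alpha^{(L-1)}$. Then $\mathcal W\subset\ker\D Y$, and the quadratic form of $T_r$ vanishes on $\mathcal W$. Write $\Pi B=B_1+B_2$, with columns in $\mathcal W$ and in $\mathcal W^\perp\cap\nabla\Ls^\perp$ respectively. The two parts are independent, and
\[
M=M_2+(G+G^T)/\sqrt d,\qquad G=B_1^TT_rB_2,
\]
where $M_2$ depends only on $B_2$.

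Given $B_2$, the rows of $G$ are iid Gaussian with covariance $B_2^T\tilde Q^T\tilde QB_2$. Here $\tilde Q$ is obtained from $Q_r$ by projecting out at most $N$ directions on the left and one on the right. By Proposition \ref{prop:S}(b) and Lemma \ref{lem:pd}, $\|\tilde Q\|\le K/\sqrt n$ and $\|\tilde Q\|_F^2\ge2a$, for some $a>0$ independent of the tolerances. Bernstein's inequality and a net show that the covariance is at least $a\,\Id$ w.o.p. Call this event $\mathcal A$.

Given $B_2\in\mathcal A$, $G$ has the law of $\sqrt a\,G_1+G_2$, where $G_1$ is a standard Gaussian matrix independent of $G_2$. So $M$ is a fixed multiple of the GOE matrix $(G_1+G_1^T)/\sqrt{2d}$ plus an independent matrix. By \cite[Theorem 1]{apsss}, the mean spectral measure of a GOE matrix plus any deterministic symmetric matrix has a density bounded by a universal constant. Hence $\E'[\mu_M\mid\mathcal A]$ has density at most $K$. By Jensen's inequality,
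\[
\frac1d\log\E'\big[|\det(M-m)|\,\big|\,\mathcal A\big]\ge\E'\Big[\int\log_\eta(x-m)\,d\mu_M\,\Big|\,\mathcal A\Big]-K\eta .
\]
Since $\log_\eta$ is bounded below, we may truncate it from above and then replace $\mu_M$ by $\mathrm{sc}_\upsilon$. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
Where $\nabla\Ls\ne0$, the gradient $B^T\nabla\Ls(\theta)$ is a $C^1$ submersion in $B$. The pairs $(A,u)$ with $u$ critical thus form a manifold. Applying the coarea formula to its two projections \cite[Section 13.2]{bcss} gives the Kac--Rice formula with no further genericity assumption. By rotation invariance it reads
\[
\E\,\Crit(U,J)=\mathrm{vol}(\Sd)\,\E_\theta\Big[\mathbf 1_{\theta\text{ regular},\,y\in U}\,(2\pi|\nabla\Ls|^2)^{-d/2}\,\E'\big[|\det(M-m)|\,\mathbf 1_{\text{index}\in J}\big]\Big].
\]
By Stirling's formula,
\[
\mathrm{vol}(\Sd)(2\pi|\nabla\Ls|^2)^{-d/2}=\exp\Big(\frac d2\big(1-\log r^T\hat\Theta r\big)+o(d)\Big).
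\]

If the hidden layers satisfy the regularity bounds, \eqref{eq:number} gives $\|\N\alpha^{(\ell)}\|_F\le K\sqrt n$. Then $y'$ is conditionally Gaussian with covariance at most $K/d$. By the first part of Lemma \ref{lem:det}, the integrand, including the volume factor, has second moment at most $e^{Kd}$. By Cauchy--Schwarz, the $\theta$ that are not $\eps$-good contribute at most $e^{Kd-cn}$. Those with $|y'|>R'$ contribute at most $e^{Kd-R'^2d/K}$. Both are negligible for large $R'$, because $d=o(n)$.

For the other $\theta$, put $t=m/\sqrt\upsilon$. For small $\eps$, the index is within $\delta$ of $F(t)$ except with probability $e^{-cd^2}$. This exceptional event is again negligible by Cauchy--Schwarz. By Lemma \ref{lem:det}, the integrand without the constraint on the index is
\begin{equation}\label{eq:integrand}
\exp\Big(d\Big[\frac12+\frac12\log\frac{r^T\Upsilon r}{r^T\Theta r}+\Omega(t)+O(\delta)\Big]\Big).
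\end{equation}
Given hidden layers that satisfy Proposition \ref{prop:S}(c), the vector $z=(y,y')\in\R^{2N}$ has density $\exp(-d[\frac12z^T\Gamma^{-1}z+O(\delta)])$ on the bounded region in question. Dropping the conditions that $\theta$ be good and regular changes the integral of \eqref{eq:integrand} over this region by at most $e^{O(d)-cn}$. Laplace's method in the fixed dimension $2N$ therefore applies.

Under $\mathcal N(0,\Gamma)$ and given $y$, the variable $r\cdot y'$ has mean $r^T\Theta\Sigma^{-1}y$ and variance $r^T(\Theta+\Upsilon-\Theta\Sigma^{-1}\Theta)r$. So the maximum of the total exponent over $y'$, at fixed $y$ and $t$, is $\mathcal S(y,t)+O(\delta)$.

For the upper bound, we maximize over $y\in\bar U$ and over $t$ with $F(t)$ within $\delta$ of $J$. We then let $\delta\to0$, using that $\mathcal S$ is continuous and tends to $-\infty$ as $|t|\to\infty$. For the lower bound, we integrate near any $y\in U$ and any $t$ in the interior of $F^{-1}(J)$. For small $\delta$ the constraint on the index holds there, and such pairs $(y,t)$ are dense in the set over which the supremum is taken.
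\end{proof}

\section{Minima}\label{app:min}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Apply Lemma \ref{lem:unif}, with $\eps$ a small constant in the fixed setting and $\eps=(\log d)^{-2}$ in the proportional setting. Its conclusions fail with probability at most $e^{-d}$. Condition on hidden layers of $A$ that satisfy them. Then $u\mapsto Y(Au)$ is a centered Gaussian field, and its covariance is within $\eps$ of that of $Z$ in operator norm. The minimum is a $K/\sqrt d$-Lipschitz function of the last layer of $A$, so it concentrates at rate $e^{-cd}$. It remains to compare the means.

By \eqref{eq:lip}, inequality \eqref{eq:dudley} applies with $\lambda=K$ to each coordinate of both fields. Replacing $\mathcal Q$ by a net of mesh $(\delta/N)^2$ thus changes both means by at most $K\delta$. The net has at most $e^{Kd\chi}$ points, where $\chi=\log(KN/\delta)$.

Next replace $\Phi(x)$ by $\E\Phi(x+\delta z/\sqrt{kN})$, with $z$ standard Gaussian. This changes $\Phi$ by at most $\delta$. The new Hessian is $\frac{\sqrt{kN}}{\delta}\E[\nabla\Phi\,z^T]$, which has nuclear norm at most $kN/\delta$.

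For vectors $x_a\in\R^{kN}$ indexed by the net, put $f=-\frac1b\log\sum_ae^{-b\Phi(x_a)}$ with $b=d\chi/\delta$. Then $|f-\min_a\Phi(x_a)|\le K\delta$. With Gibbs weights $p_a\propto e^{-b\Phi(x_a)}$,
\[
\partial_{x_a}\partial_{x_{a'}}f=\mathbf 1_{a=a'}\,p_a\Hs\Phi(x_a)-b\,(\mathbf 1_{a=a'}\,p_a-p_ap_{a'})\nabla\Phi(x_a)\nabla\Phi(x_{a'})^T .
\]
The nuclear norms of these blocks sum to at most $kN/\delta+2b$. The covariance blocks of the two rescaled fields differ by at most $k\eps/d$ in norm. By the Gaussian interpolation formula, the two means of $f$ differ by at most
\[
\frac{k\eps}{2d}\Big(\frac{kN}\delta+2b\Big)\le\frac{K\eps\chi}{\delta}.
\]
This is at most $\delta$ for our choice of $\eps$. Rescaling $\delta$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parisi}]
Theorem \ref{thm:min} with $\Phi(y)=-|y|$, together with Dudley's inequality, gives $\sup_u|y|\le K$ with probability tending to one. On this event,
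\begin{equation}\label{eq:linear}
\sup_u|C_d(y)-r\cdot y|\to0 .
\end{equation}
By Theorem \ref{thm:min} again, we only need the limit of $\E\max_u r\cdot Z(u)/\sqrt d$. For a polynomial mixture, \cite[Theorem 1]{cs} states that this limit is the infimum in the corollary. In the notation used there, $\varphi(q)=L-\int_0^q\alpha$, and our term of degree one is an external field with $h^2=\xi'(0)$.

In general, split $\xi=\xi_{\le}+\xi_{>}$ at a large degree. By Sudakov--Fernique, deleting $\xi_>$ changes the normalized maximum by at most $K\xi_>'(1)^{1/2}$. Concavity gives $\varphi(q)\ge(1-q)\varphi(0)$, so the functional for $\xi_\le$ is at least $\varphi(0)\xi_\le(1)/2$. Near-minimizers thus have bounded $\varphi(0)$, and the infimum changes by at most $K\xi_>'(1)$. Both errors vanish as the degree grows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:many}]
In this proof $K$ does not depend on $L$, and $o(1)$ refers to $d\to\infty$ followed by $L\to\infty$. Let $r=\nabla C(0)$ and $\xi(q)=r^T\Sigma_qr$.

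\emph{The mixture.} We claim that
\begin{equation}\label{eq:mix}
|\xi(q)|\le|q|^L\xi(1),\qquad 0<\xi'(1)\le KL\,\xi(1).
\end{equation}
The first bound holds because $\xi$ has no term of degree below $L$. Let $v_\ell$ be the common diagonal entry of $\Sigma^{(\ell)}$. For $g\sim\mathcal N(0,v_\ell)$, put $a_\ell=(\E\dot\sigma(g))^2$ and $b_\ell=\E\dot\sigma(g)^2$. The coefficient of $q^L$ in $\xi$ is $n_0^{-1}|Xr|^2\prod_{\ell<L}a_\ell$, and this is a lower bound for $\xi(1)$. Poincar\'e's inequality gives $v_{\ell+1}\le b_\ell v_\ell$, so \eqref{eq:rec} gives $\xi'(1)\le KL\prod_{\ell<L}b_\ell$.

Now $v_\ell$ is decreasing, so $a_\ell\ge1/K$. Also $b_\ell-a_\ell\le\E\tanh^4g\le3v_\ell^2$ and $v_\ell-v_{\ell+1}=\E[g^2-\tanh^2g]\ge v_\ell^2/K$. Hence $\sum_\ell v_\ell^2\le K$ and $\prod_\ell b_\ell/a_\ell\le K$. This proves \eqref{eq:mix}.

Put $\mathcal X=r\cdot Z/\sqrt{\xi(1)}$ and $\hat{\mathcal X}(u)=r\cdot Y(Au)/\sqrt{\xi(1)}$. Set
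\[
E=\sqrt{d\log L},\qquad s_0=L^{-1/2}/\log L,\qquad s_1=L^{-1/2}\log L,\qquad s_2=L^{-0.22}.
\]
By \eqref{eq:mix}, values of $\mathcal X$ at distance between $s_1/2$ and $1$ have correlation $o(1)$.

\emph{Barriers.} By \eqref{eq:dudley} with $\lambda^2=KL$, rounding all points to a maximal $s_0$-separated set changes $\mathcal X$ uniformly by $o(E)$ in expectation. Pairs at distance $s_1$ round to at most $(3/s_0)^{d+1}(5s_1/s_0)^{d+1}=L^{d(1/2+o(1))}$ pairs. For each of them, $\mathcal X(u)+\mathcal X(u')$ has variance $2+o(1)$. The expected minimum of this sum is therefore at least $-(\sqrt2+o(1))E$. By Theorem \ref{thm:min} with $k=2$, for large $L$, with probability tending to one,
\begin{equation}\label{eq:barrier}
\hat{\mathcal X}(u)+\hat{\mathcal X}(u')\ge-1.42\,E\qquad\text{whenever }|u-u'|=s_1 .
\end{equation}

\emph{Low points.} A cap of radius $s_2$ contains an $s_1$-separated set of $L^{d(0.28-o(1))}$ points. By Sudakov--Fernique, the expected minimum of $\mathcal X$ on the cap is at most $-(\sqrt{0.56}-o(1))E$. By Theorem \ref{thm:min}, the cap contains a point with $\hat{\mathcal X}\le-0.74\,E$, with probability at least $1-e^{-cd}$. For large $L$ there are $(Ks_2)^{-d}\ge2L^{d/5}$ such caps with $5s_2$-separated centers. By Markov's inequality, at least half of them contain such a point, with probability tending to one.

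Let $u$ be one of these points. By \eqref{eq:barrier}, $\hat{\mathcal X}\ge-0.68\,E$ on the boundary of the cap of radius $s_1$ around $u$. By \eqref{eq:linear}, the minimum of the loss on this cap is then attained in its interior, and is a local minimum of the section. These caps are disjoint, which gives $L^{d/5}$ distinct local minima.
\end{proof}

\end{document}
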